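\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mix}[1]{\|#1\|_{\mathrm{mix}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Gradient Descent from Small Initialization\\ Takes a Nearly Shortest Path in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oymak and Soltanolkotabi showed that gradient descent travels almost directly to an almost closest global optimum, provided the Jacobian of the model is well conditioned around the initial point. This hypothesis fails for small initialization, where the Jacobian nearly vanishes and features have to be learned. For matrix factorization, reaching the closest optimum from a small initialization means minimizing the nuclear norm. Gunasekar et al.\ conjectured that gradient descent does so. The conjecture is false in the worst case, and positive results have needed special structure, such as commuting measurements or labels generated by a low-rank matrix.

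We prove that it holds up to logarithmic factors for Gaussian measurements and \emph{every} label vector. Gradient descent on a full-width factorization $UV^T$, started from any small full-rank point, converges to an interpolator whose nuclear norm is within a polylogarithmic factor of the minimum. The length of its whole trajectory is within a polylogarithmic factor of the distance to the closest optimum. No noise, weight decay or early stopping is used. The result follows from a deterministic theorem in which the smallest singular value of the initialization enters the path length only through its logarithm, and we show that some power of this logarithm is necessary. As a consequence we bound the generalization error of the limit point under arbitrary label noise.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose we are given feature matrices $X_1,\dots,X_n\in\R^{d_1\times d_2}$ and labels $y\in\R^n$. Write $\A(W)=(\ip{X_i}{W})_{i\le n}$ and $d=d_1+d_2$. We fit a factorized model $W=UV^T$ by solving
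\begin{equation}\label{loss}
\min_{\Theta\in\R^{d\times k}}\ \Lc(\Theta):=\frac12\|\A(UV^T)-y\|^2,
\qquad \Theta=\begin{bmatrix}U\\V\end{bmatrix},
\end{equation}
with the gradient descent updates $\Theta_{\tau+1}=\Theta_\tau-\eta\nabla\Lc(\Theta_\tau)$. We take $k\ge d$, so the factorization does not restrict $W$. When $n<d_1d_2$ there are infinitely many interpolating matrices, and the algorithm alone selects one.

For general nonlinear least squares, Oymak and Soltanolkotabi \cite{OS} identified three properties of this selection. The iterates converge geometrically to a global optimum, this optimum is nearly the closest one to $\Theta_0$, and the path to it is nearly the shortest. Their approximation ratio is the condition number of the Jacobian over a ball around $\Theta_0$. For low-rank regression they verify their hypotheses when $\Theta_0$ is about as large as a solution.

The bias of gradient descent toward low rank appears at a different scale, when $\Theta_0$ is small \cite{GWBNS,WGL}. The Jacobian vanishes at the origin, so a path bound of the form $\|y\|/\sigma_{\min}(\text{Jacobian})$ grows at least like $1/\|\Theta_0\|$. The trajectory may also pass near many saddle points before it converges. Yet the question in the title of \cite{OS} has a clear meaning here. Since
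\[
\min\{\|\Theta\|_F^2:\ UV^T=W\}=2\|W\|_*,
\]
the optimum closest to the origin is at distance $\sqrt{2\nu(y)}$, where
\[
\nu(y):=\min\{\|W\|_*:\ \A(W)=y\}.
\]
Gunasekar et al.\ \cite{GWBNS} conjectured that gradient flow from vanishing initialization attains $\nu(y)$. Li, Luo and Lyu \cite{LLL} constructed measurements for which it misses by an arbitrarily large factor. We ask what happens for typical measurements, with nothing assumed about the labels.

\subsection{Insights from commuting measurements}
For a $d_1\times d_2$ matrix $Y$ put $\wh Y=\left[\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right]$. Let $r=\A(UV^T)-y$ be the residual and $S=\A^*(r)$. Gradient flow is then $\dot\Theta=-\wh S\Theta$. If the $\wh X_i$ commute and $\Theta_0=\varepsilon I$, it can be integrated \cite{GWBNS}:
\begin{equation}\label{commute}
\log(\Theta_t\Theta_t^T/\varepsilon^2)=-2\int_0^t\wh S_u\,du .
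\end{equation}
The right side has a symmetric spectrum. So if the iterates stay bounded, its operator norm is $O(\log(1/\varepsilon))$. This has two consequences.

\medskip
\noindent\textbf{Observation I:} \emph{After rescaling, $\int r_u\,du$ is an approximate dual certificate for nuclear norm minimization.}

\smallskip
\noindent\textbf{Observation II:} \emph{The residual can stay constant for time $T$ only if $\|S\|=O(\log(1/\varepsilon)/T)$.}

\medskip
Without commutativity, \eqref{commute} and the certificate are lost. Observation II survives, and we show that it tolerates fluctuations of the residual. The main difficulty is that the residual could keep changing direction while the loss hardly decreases. We rule this out by applying Observation II at all shorter time scales.

\subsection{Contributions}
\begin{itemize}
\item We bound the path length of gradient descent on \eqref{loss} under two assumptions on $\A$ alone. The bound holds for all labels and all full-rank initializations. We complement it with a lower bound.
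\item For Gaussian features and every $n\le d_1d_2/4$, we deduce that small initialization gives a nearly shortest path to a nearly minimal nuclear norm interpolator.
\item We bound the generalization error of the limit point, without assuming a low-rank target or independent noise.
\end{itemize}

\section{Convergence Analysis for Gradient Descent}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Our first assumption says that every residual can be fitted by a matrix of moderate nuclear norm.

\begin{assumption}[Quotient property]\label{A1}
There is $\alpha>0$ such that $\|\A^*(v)\|\ge\alpha\|v\|$ for all $v\in\R^n$.
\end{assumption}

The second says that $\A$ is nearly isometric on matrices of small effective rank.

\begin{assumption}[Deviation from isometry]\label{A2}
There is $\beta\ge\alpha$ such that $\big|\|\A(Y)\|-\|Y\|_F\big|\le\beta\|Y\|_*$ for all $Y\in\R^{d_1\times d_2}$.
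\end{assumption}

Put $\kappa=\beta/\alpha$. For Gaussian features $\kappa$ is a numerical constant. Throughout, $\sigma$ is the $d$-th singular value of $\Theta_0$, and $r_\tau$ is the residual at iteration $\tau$. The letters $C,c$ denote positive numerical constants.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $y\in\R^n$ be arbitrary and let $\Theta_0$ have rank $d$. Define
\[
\omega^2=2\nu(y)+\|\Theta_0\|_F^2+\frac{\|\Theta_0\|^2}{\beta^2},\qquad
\lambda=\log\frac{e\kappa\omega}{\sigma},\qquad
P=(1+\beta)\frac{e\kappa\omega}{\sigma}.
\]
If $0<\eta\le P^{-C}\omega^{-2}$, then gradient descent obeys
\begin{align}
\|r_\tau\|^2&\le\exp(-P^{-C}\omega^2\eta\tau)\,\|r_0\|^2,\label{rate}\\
\sum_{j<\tau}\|\Theta_{j+1}-\Theta_j\|_F&\le C\kappa^4\lambda^{11}\omega\label{length}
\end{align}
for all $\tau$. The same holds for gradient flow, with time in place of $\eta\tau$.
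\end{theorem}

In particular the iterates converge to a global optimum $\Theta_\infty$. We write $W_\infty=U_\infty V_\infty^T$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose $\|\Theta_0\|_F^2+\|\Theta_0\|^2/\beta^2\le\nu(y)/2$. Let $\Theta^*$ be a global optimum closest to $\Theta_0$. Then
\[
\sum_{\tau=0}^\infty\|\Theta_{\tau+1}-\Theta_\tau\|_F\le C\kappa^4\lambda^{11}\|\Theta^*-\Theta_0\|_F,
\qquad
\|W_\infty\|_*\le C\kappa^8\l^{22}\,\nu(y).
\]
\end{corollary}

\noindent\textbf{Convergence.} The step size and the rate are inverse polynomial in $P$. Geometric convergence by itself comes from a known mechanism \cite{MTVM}. The new statement is \eqref{length}.

\smallskip
\noindent\textbf{A nearly closest optimum and a nearly shortest path.} The rate \eqref{rate} would only give a path length polynomial in $\omega/\sigma$. The corollary replaces this by a power of $\log(\omega/\sigma)$. We have not optimized the exponents.

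\smallskip
\noindent\textbf{The tradeoff between misfit and distance.} The trajectory is also competitive at intermediate times. If some matrix of small nuclear norm fits the labels approximately, gradient descent reaches a comparable misfit after a comparably short path.

\begin{theorem}\label{general}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $\Theta_0$ has rank $d$. Let $W^*$ be any matrix and $\xi=\A(W^*)-y$. Define $\omega$ and $\lambda$ as in Theorem \ref{main}, with $\|W^*\|_*$ in place of $\nu(y)$, and set
\[
P=(1+\beta)\Big(1+\frac{\|\xi\|}{\omega^2}\Big)\frac{e\kappa\omega}{\sigma}.
\]
If $0<\eta\le P^{-C}\omega^{-2}$, then \eqref{rate} and \eqref{length} hold for every $\tau$ with $\|r_\tau\|\ge C\lambda^6\|\xi\|$. The same holds for gradient flow.
\end{theorem}

Theorem \ref{main} is the case $\xi=0$ and $\|W^*\|_*=\nu(y)$. Finally, the factor $\lambda^{11}$ in \eqref{length} cannot be replaced by a constant.

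\begin{theorem}\label{lower}
There are instances of Corollary \ref{cor} with $\kappa=1$ and arbitrarily large $\lambda$ in which gradient flow has path length at least $c\sqrt\lambda\,\|\Theta^*-\Theta_0\|_F$. So does gradient descent with any sufficiently small step size.
\end{theorem}

\section{Case studies}
In this section the $X_i$ have independent $\mathcal N(0,1/n)$ entries and $1\le n\le d_1d_2/4$.

\subsection{Matrix regression with arbitrary labels}
\begin{theorem}\label{gauss}
With probability at least $1-3e^{-d/64}$, the following holds for all $y\in\R^n$ and all $\Theta_0$ of rank $d$ with $\|\Theta_0\|^2\le\nu(y)/(4d)$. Put $\rho=\nu(y)/\sigma^2$. Gradient descent with $0<\eta\le\rho^{-C}/\nu(y)$ converges to a global optimum, and
\[
\sum_{\tau=0}^\infty\|\Theta_{\tau+1}-\Theta_\tau\|_F\le C(\log\rho)^{11}\|\Theta^*-\Theta_0\|_F,
\qquad
\|W_\infty\|_*\le C(\log\rho)^{22}\,\nu(y).
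\]
\end{theorem}

The labels may depend on the features in any way. The theorem covers $\Theta_0=\varepsilon I$. It also covers independent $\mathcal N(0,\varepsilon^2/k)$ entries with $k\ge4d$, since then the singular values of $\Theta_0$ lie in $[\varepsilon/4,2\varepsilon]$ with high probability. In both cases a scale $\varepsilon^2=\nu(y)/\mathrm{poly}(d)$ gives ratios that are polylogarithmic in $d$.

\subsection{Learning from noisy labels}
\begin{theorem}\label{gen}
With probability at least $1-3e^{-d/64}$, the following holds for all matrices $W_\natural$ and all $\zeta\in\R^n$. Let $y=\A(W_\natural)+\zeta$, let $\Theta_0$ have rank $d$ and $\|\Theta_0\|^2\le\|W_\natural\|_*/d$, and take $\eta$ and $\lambda$ as in Theorem \ref{main}. Then
\[
\|W_\infty-W_\natural\|_F\le C\lambda^{22}\Big(\sqrt{\frac dn}\,\|W_\natural\|_*+\|\zeta\|\Big).
\]
\end{theorem}

If the features are rescaled to have unit variance, the left side is the root mean square prediction error on a fresh sample, and $\|\zeta\|$ is the root mean square noise. Thus training to zero loss amplifies even adversarial noise by only a polylogarithmic factor. For a target of rank $s$, the first term in parentheses is at most $\sqrt{sd/n}\,\|W_\natural\|_F$, whatever the singular values of the target. This is a norm-based bound and does not assert exact recovery.

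\section{Prior Art}
\noindent\textbf{Short paths.} The analysis of \cite{OS} needs a lower bound on the Jacobian, or a Polyak--{\L}ojasiewicz inequality, on a ball. Liu, Zhu and Belkin \cite{LZB} develop this approach for wide networks. Gupta, Balakrishnan and Ramdas \cite{GBR} bound path lengths for convex and Polyak--{\L}ojasiewicz objectives. In our setting the Polyak--{\L}ojasiewicz constant degenerates polynomially with the scale of the initialization.

\smallskip
\noindent\textbf{Implicit nuclear norm minimization.} Exact results are known for commuting measurements \cite{GWBNS,ACHL,WGL}, where gradient flow is a mirror flow \cite{LWLA}. They are also known for mirror descent itself \cite{WR}. The counterexamples of \cite{RC,LLL} use small, specially chosen matrix completion problems, and they show that some hypothesis on $\A$ is needed. We know of no earlier polylogarithmic approximation guarantee for random measurements and arbitrary labels.

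\smallskip
\noindent\textbf{Planted low-rank models.} The closest positive results analyze small initialization under restricted isometry \cite{LMZ,SS,JLLDL}, including the asymmetric model \eqref{loss} \cite{SSX}. They obtain much more accurate recovery than Theorem \ref{gen}. However, they need a target whose rank is far below $n/d$, and they follow its signal subspace through training. General labels have no such subspace. Martin, Biroli and Bach \cite{MBB} study gradient flow in a related teacher--student model in a high-dimensional limit.

\smallskip
\noindent\textbf{Explicit regularization and other algorithms.} Weight decay on the factors is equivalent to a nuclear norm penalty. McRae and Zhang \cite{MZ} give sharp landscape guarantees for that problem. Montanari and Subag \cite{MS} solve random systems of equations beyond the regime of \cite{OS} with algorithms designed to follow negative curvature. Our algorithm is unmodified gradient descent.

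\smallskip
\noindent\textbf{Tools.} The quotient property comes from compressed sensing \cite{Woj,CP}. The conservation of $U^TU-V^TV$ is standard \cite{DHL}, and its use to prove convergence appears in \cite{MTVM}. The alignment inequality in Lemma \ref{algebra}(c) is from \cite{GJZ}. That a slow decrease of the loss confines the iterates is the ``improve or localize'' principle of \cite{JNJ}. Representing Schur multipliers by Fourier integrals is a standard device of matrix analysis \cite{Bha}.

\section{Discussion and future directions}
For Gaussian features, the three properties of \cite{OS} persist at polynomially small initialization, up to logarithmic factors. Several questions remain.

Our bounds grow as $\sigma\to0$ with the dimension fixed. Theorem \ref{lower} shows that the path length must depend on $\lambda$, but we do not know whether the nuclear norm must. The proof uses $k\ge d$ and the asymmetric form $UV^T$, whose conservation law stops singular values of $\Theta$ from becoming exponentially small. It therefore does not cover the positive semidefinite model with general features. Finally, rank-one features, which describe networks with quadratic activations, do not in general satisfy our assumptions with bounded $\kappa$.

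\section{Proofs}

\subsection{Notations and definitions}
We write $a\lesssim b$ if $a\le Cb$ for a numerical constant $C$. Let $J=\operatorname{diag}(I_{d_1},-I_{d_2})$. To a parameter $\Theta$ we attach
\[
W=UV^T,\qquad M=\Theta\Theta^T,\qquad \Gamma=\Theta^TJ\Theta,\qquad r=\A(W)-y,\qquad S=\A^*(r).
\]
Then $\nabla\Lc=\wh S\Theta$, $\ \wh SJ=-J\wh S$, $\ 2\wh W=M-JMJ$, and $\|W\|_*\le\|\Theta\|_F^2/2$.

For a symmetric $d\times d$ matrix $N$, let $N_{12}$ be its upper right $d_1\times d_2$ block. We have $\ip{\wh Y}{N}=2\ip{Y}{N_{12}}$. Passing to this block does not increase the operator, Frobenius or nuclear norm.

Define $\mix Y=\|Y\|_F+\beta\|Y\|_*$. Assumption \ref{A2} gives
\begin{equation}\label{mix}
\|\A(Y)\|\le\mix Y\le\|\A(Y)\|+2\beta\|Y\|_*.
\end{equation}

\begin{lemma}\label{algebra}
\emph{(a)} Every $v\in\R^n$ equals $\A(Y)$ for some $Y$ with $\|Y\|_*\le\|v\|/\alpha$.

\emph{(b)} For all $X,Y$,
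\[
|\ip{\A(X)}{\A(Y)}-\ip XY|\le2\beta\big(\|X\|_*\mix Y+\|Y\|_*\mix X\big).
\]

\emph{(c)} For any $\Theta,\wt\Theta$ there is an orthogonal $O$ such that $\Delta=\wt\Theta O-\Theta$ has $\|\Delta\|_F\le\|\wt\Theta-\Theta\|_F$, and its blocks $\Delta_U,\Delta_V$ obey
\[
\|\Delta_U\Delta_V^T\|_F^2\le4\|\wt W-W\|_F^2+\tfrac12\|\wt\Gamma-\Gamma\|_F^2+\|\Gamma+\wt\Gamma\|\,\|\wt\Theta-\Theta\|_F^2 .
\]
\end{lemma}

\begin{proof}
(a) The image under $\A$ of the nuclear norm unit ball is compact and convex. Its support function is $\|\A^*(v)\|\ge\alpha\|v\|$, so it contains the ball of radius $\alpha$.

(b) Assumption \ref{A2} implies $\big|\|\A(Y)\|^2-\|Y\|_F^2\big|\le2\beta\|Y\|_*\mix Y$. Normalize $\mix X=\mix Y=1$, apply this to $X\pm Y$, and polarize.

(c) Let $O$ minimize $\|\wt\Theta O-\Theta\|_F$. Then $\Theta^T\wt\Theta O$ is symmetric and positive semidefinite. With $\Sigma=\wt\Theta O+\Theta$, it follows that $\Sigma^T\Delta$ is symmetric and $\Sigma^T\Sigma\succeq\Delta^T\Delta$. The matrix $N=\wt M-M$ equals $\frac12(\Sigma\Delta^T+\Delta\Sigma^T)$, so
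\[
\|N\|_F^2=\tfrac12\ip{\Sigma^T\Sigma}{\Delta^T\Delta}+\tfrac12\|\Sigma^T\Delta\|_F^2\ge\tfrac12\|\Delta\Delta^T\|_F^2\ge\|\Delta_U\Delta_V^T\|_F^2 .
\]
Comparing blocks gives $\|N\|_F^2=4\|\wt W-W\|_F^2+\tr(NJNJ)$. Put $F=(\wt\Theta-\Theta)^TJ(\wt\Theta-\Theta)$. The symmetric part of $\Theta^TJ\wt\Theta$ is $\frac12(\Gamma+\wt\Gamma-F)$. Hence
\[
\tr(NJNJ)=\|\Gamma\|_F^2+\|\wt\Gamma\|_F^2-2\|\Theta^TJ\wt\Theta\|_F^2
\le\tfrac12\|\wt\Gamma-\Gamma\|_F^2+\ip{\Gamma+\wt\Gamma}{F}.
\]
The claim follows from $\|F\|_*\le\|\wt\Theta-\Theta\|_F^2$.
\end{proof}

\subsection{Gradient descent proofs (Theorems \ref{main} and \ref{general}, Corollary \ref{cor})}

\subsubsection{Roadmap}
It suffices to prove Theorem \ref{general}. Lemma \ref{turn} shows that a residual which persists must change direction. Lemma \ref{slow} shows that it cannot do so while the loss decreases slowly. Together they bound the time needed to halve the residual (Lemma \ref{halve}). This bound involves the norm of the iterates, which we then have to control. While the residual is large we use a log-determinant potential (Lemma \ref{early}). Once it is small, the path length is sublinear in that norm, and the estimate closes.

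Replacing $(\Theta_0,y,W^*,\eta)$ by $(\Theta_0/\omega,\,y/\omega^2,\,W^*/\omega^2,\,\eta\omega^2)$, we may assume $\omega=1$. Then
\begin{equation}\label{normal}
\|\Theta_0\|_F\le1,\quad \sigma\le\|\Theta_0\|\le\beta,\quad \sigma\le d^{-1/2},\quad \|W^*\|_*\le\tfrac12,\quad \|r_0\|\le\|\xi\|+1+\beta .
\end{equation}
Set
\[
\ell=C_0\lambda,\qquad \bar R=C_1\kappa^4\ell^{11}.
\]
The constants hidden in $\lesssim$ in this subsection do not depend on $C_0$ or $C_1$. We fix $C_1$ at the end of the proof. We then take $C_0\ge1$ so large that $\ell\ge2\log(2\bar R/\sigma)$. The exponent $C$ in the step size condition is chosen last.

From now on subscripts denote continuous time. The path $\Theta_t$ equals the $\tau$-th iterate at $t=\eta\tau$ and is linear in between. Dots denote right derivatives. Let $\bar t\le\infty$ be the first time at which $\|\Theta_t\|_F=\bar R$. All times below lie in $[0,\bar t)$.

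\subsubsection{Singular values do not collapse}
\begin{lemma}\label{flow}
Put $p=\sigma^2/(2\bar R)$. We have $\dot\Theta=-(\wh S+E)\Theta$ for a symmetric matrix $E=E_t$, and
\begin{enumerate}
\item[(i)] $\sigma_d(\Theta)\ge p$;
\item[(ii)] $\|\dot\Theta\|_F^2+\|\nabla\Lc\|_F^2\lesssim-\dot\Lc$ and $\dot\Lc\le-(p\alpha)^2\Lc$;
\item[(iii)] $\int_0^{\bar t}\|E\|\,dt\le1$;
\item[(iv)] $\|\Gamma\|\le2\beta^2$, $\ \|\Gamma\|_F\le2\beta$, and $\|\dot\Gamma\|_F\le\beta\|\nabla\Lc\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity moderate if it is at most a fixed power of $P$. By \eqref{normal}, the numbers $\bar R$, $1/p$, $1/\sigma$, $1/\alpha$ and $1/\beta$ are moderate. So is the norm of $\A$ on Frobenius space, which is at most $1+\beta\sqrt d$. Hence $\|r\|$ and $\|S\|_F$ are moderate on $[0,\bar t)$.

For gradient flow take $E=0$. For gradient descent let $s=\eta\tau$ and $t=s+u$ with $0\le u<\eta$. Then $\Theta_t=(I-u\wh S_s)\Theta_s$ and $\dot\Theta_t=-\wh S_s\Theta_s$. So we can take
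\[
E_t=\wh S_s-\wh S_t+u\wh S_s^{\,2}(I-u\wh S_s)^{-1}.
\]
Both $\|r_t-r_s\|$ and $\|E_t\|_F$ are at most $\eta\|r_s\|$ times a moderate factor. By the choice of $\eta$, we therefore have $\|E_t\|_F\le\delta\|r_t\|$, where $\delta$ is as small a fixed power of $1/P$ as we wish.

Consider the maximal initial interval on which $\|\Gamma_t-\Gamma_0\|_F\le\sigma^2/2$. Since $\sigma_d(\Gamma_0)\ge\sigma^2$, on this interval
\[
\sigma^2/2\le\sigma_d(\Gamma_t)\le\bar R\,\sigma_d(\Theta_t),
\]
which is (i). It follows that $\|\nabla\Lc\|_F\ge p\alpha\|r\|$. For small $\delta$ we get $\|E\Theta\|_F\le\frac12\|\nabla\Lc\|_F$, so $\dot\Lc\le-\frac12\|\nabla\Lc\|_F^2$. This proves (ii), and shows that $\int\|r\|\,dt\le2\|r_0\|/(p\alpha)^2$ is moderate.

Since $\wh S$ anticommutes with $J$, we have $\dot\Gamma=-\Theta^T(EJ+JE)\Theta$. Thus $\|\dot\Gamma\|_F\le2\delta\bar R^2\|r\|$. For small $\delta$ this gives (iii), the last bound in (iv), and $\|\Gamma_t-\Gamma_0\|_F\le\sigma^2/4$. So the interval is all of $[0,\bar t)$. The rest of (iv) follows from $\|\Gamma_0\|\le\beta^2$, $\|\Gamma_0\|_F\le\beta$ and $\sigma\le\min(\beta,1)$.
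\end{proof}

By (ii) and the Cauchy--Schwarz inequality, for $s\le t$,
\begin{equation}\label{cs}
\int_s^t\big(\|\dot\Theta\|_F+\|\nabla\Lc\|_F\big)\,du\lesssim\sqrt{(t-s)(\Lc_s-\Lc_t)}.
\end{equation}

\subsubsection{A persistent residual must change direction}
Let $Z=\log(M/\sigma^2)$. By Lemma \ref{flow}(i) and the choice of $\ell$, we have $\|Z\|\le\ell$. Let $z_i$ be the eigenvalues of $Z$. In an eigenbasis of $Z$, define a self-adjoint map on symmetric matrices by
\[
(\K N)_{ij}=m(z_i-z_j)N_{ij},\qquad m(x)=\frac x2\coth\frac x2,\qquad m(0)=1 .
\]
We have $\dot M=-(\wh S+E)M-M(\wh S+E)$. The divided difference formula for the derivative of the matrix logarithm gives
\begin{equation}\label{dZ}
\dot Z=-2\,\K(\wh S+E).
\end{equation}

\begin{lemma}\label{mult}
For every symmetric $N$ we have $\|\K N\|_F\lesssim\ell\|N\|_F$ and $\|\K N\|_*\lesssim\ell\|N\|_*$. For every nondecreasing $\psi:\R\to\R$,
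\[
\ip{\psi(N)}{\K N}\ge\ip{\psi(N)}{N}.
\]
\end{lemma}

\begin{proof}
The Frobenius bound follows from $1\le m(x)\le1+|x|/2$. Next, recall that
\[
m(x)-1=\sum_{j\ge1}\frac{2x^2}{x^2+4\pi^2j^2},\qquad
\frac{x^2}{x^2+b^2}=\int_\R(1-\cos ux)\,\frac b2e^{-b|u|}\,du .
\]
Hence $m(x)-1=\int(1-\cos ux)\,d\mu(u)$ for a positive measure $\mu$.

Regard $a_i(u)=(e^{\mathrm iuz_i}-1)/\sqrt2$ as vectors in $L^2(\mu)$ with its real inner product. Then $\|a_i\|^2=m(z_i)-1\le\ell/2$ and
\[
m(z_i-z_j)=1+\|a_i\|^2+\|a_j\|^2-2\ip{a_i}{a_j}.
\]
Entrywise multiplication by $\|a_i\|^2$, by $\|a_j\|^2$, or by $\ip{a_i}{a_j}$ increases the nuclear norm by a factor at most $\ell/2$. For the last of these, it suffices to consider a rank-one matrix $vw^T$. Its image is a product of two operators of Hilbert--Schmidt norms at most $\sqrt{\ell/2}\,\|v\|$ and $\sqrt{\ell/2}\,\|w\|$. This proves the nuclear norm bound.

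Finally,
\[
\ip{\psi(N)}{\K N-N}=\int\Big(\tr\big(\psi(N)N\big)-\tr\big(\psi(N)\,e^{\mathrm iuZ}Ne^{-\mathrm iuZ}\big)\Big)\,d\mu(u).
\]
For Hermitian matrices, the trace of a product is at most the inner product of the decreasingly ordered eigenvalues. Since $\psi$ is nondecreasing, the integrand is nonnegative.
\end{proof}

We measure how far the residual moves by
\[
\varphi_s(T)=\max_{s\le t\le s+T}\|r_t-r_s\| .
\]

\begin{lemma}\label{turn}
For every interval $[s,s+T]$ with $T>0$ and every matrix $Y$,
\[
|\ip{S_s}{Y}|\lesssim\ell\Big(\varphi_s(T)\mix Y+\frac{\|Y\|_*}{T}\Big).
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_s(T)$. Let $X$ be obtained from $S_s$ by soft thresholding its singular values at a level $\theta>0$. Then $\|S_s-X\|\le\theta$, and $\wh X=\psi(\wh S_s)$ for the nondecreasing function $\psi(x)=\operatorname{sign}(x)(|x|-\theta)_+$. By Lemma \ref{mult}, at every time $t\in[s,s+T]$,
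\[
\ip{\wh X}{\K_t\wh S_s}\ge\ip{\wh X}{\wh S_s}=2\big(\|X\|_F^2+\theta\|X\|_*\big).
\]
By Lemma \ref{mult} and \eqref{mix}, we also have
\begin{gather*}
|\ip{\wh X}{\K_t(\wh S_t-\wh S_s)}|=2\big|\ip{\A\big((\K_t\wh X)_{12}\big)}{r_t-r_s}\big|\lesssim\ell\varphi\mix X,\\
|\ip{\wh X}{\K_tE_t}|\lesssim\ell\|X\|_*\|E_t\| .
\end{gather*}
Pair \eqref{dZ} with $\wh X$ and integrate over $[s,s+T]$. Using $\|Z\|\le\ell$ at the endpoints and Lemma \ref{flow}(iii), we obtain
\[
\|X\|_F^2+\theta\|X\|_*\le C_2\ell\Big(\varphi\|X\|_F+\Big(\beta\varphi+\frac1T\Big)\|X\|_*\Big),
\]
where $C_2$ does not depend on $\theta$. Choose $\theta=C_2\ell(\beta\varphi+1/T)$. Then $\|X\|_F\le C_2\ell\varphi$. The claim follows from $|\ip{S_s}{Y}|\le\|X\|_F\|Y\|_F+\theta\|Y\|_*$.
\end{proof}

\subsubsection{The residual moves slowly when the loss decreases slowly}
\begin{lemma}\label{slow}
There is a numerical constant $C_3\ge1$ with the following property. Let $R\ge1$ and $\gamma>0$. Suppose that for all $t\in[s,s+T]$,
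\[
\|\Theta_t\|_F\le R,\qquad \Lc_s-\Lc_t\le\gamma^2(t-s).
\]
Then for every $B\ge C_3\ell$,
\[
\varphi_s(T)\lesssim\gamma\Big(B\sqrt{\ell T}+\frac{\ell\beta RT}{B}\Big).
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_s(T)$ and $\varphi'=\varphi_s(T/B^2)$. Fix $t\in[s,s+T]$. By Lemma \ref{flow} and \eqref{cs},
\[
\|\nabla\Lc_s\|_F\lesssim\gamma,\qquad \|\Theta_t-\Theta_s\|_F\lesssim\gamma T,\qquad \|\Gamma_t-\Gamma_s\|_F\lesssim\beta\gamma T .
\]
Hence $\|W_t-W_s\|_*\lesssim R\gamma T$. By \eqref{mix}, $\|W_t-W_s\|_F\lesssim\varphi+\beta R\gamma T$.

Let $\Delta=\Theta_tO-\Theta_s$ be as in Lemma \ref{algebra}(c), and put $Q=\Delta_U\Delta_V^T$. That lemma, with $\|\Gamma\|\le2\beta^2$ and $\|\Delta\|_F\le2R$, gives
\begin{equation}\label{Q}
\|Q\|_*\lesssim\min(\gamma^2T^2,\,R\gamma T),\qquad \mix Q\lesssim\varphi+\beta R\gamma T .
\end{equation}
The parameter $\Theta_s+\Delta$ represents the matrix $W_t$. Since $\|r_t\|\le\|r_s\|$,
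\[
\|r_t-r_s\|^2\le-2\ip{r_s}{r_t-r_s}=-2\ip{\nabla\Lc_s}{\Delta}-2\ip{S_s}{Q}.
\]
We bound the last term by Lemma \ref{turn} on the shorter interval $[s,s+T/B^2]$. Using \eqref{Q} and maximizing over $t$, we get
\[
\varphi^2\lesssim\ell B^2\gamma^2T+\ell\varphi'(\varphi+\beta R\gamma T).
\]
Solving this quadratic inequality gives $\varphi\lesssim B\gamma\sqrt{\ell T}+\ell\varphi'+\sqrt{\ell\varphi'\beta R\gamma T}$. Apply the arithmetic--geometric mean inequality to the last term. For large $C_3$ and $B\ge C_3\ell$, we find
\[
\varphi\le\frac B2\varphi'+C\gamma\Big(B\sqrt{\ell T}+\frac{\ell\beta RT}{B}\Big).
\]
In terms of $h(T)=\varphi_s(T)/\sqrt T$, this reads
\[
h(T)\le\tfrac12h(T/B^2)+C\gamma\big(B\sqrt\ell+\ell\beta R\sqrt T/B\big).
\]
The hypotheses hold for every smaller $T$, so we may iterate. The function $h$ is bounded because $r_t$ is Lipschitz in $t$. Summing the geometric series proves the lemma.
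\end{proof}

\subsubsection{The cost of halving the residual}
\begin{lemma}\label{halve}
Let $I$ be a time interval on which $a/2\le\|r\|\le a$ and $\|\Theta\|_F\le R$, where $a>0$ and $R\ge1$. Suppose that for each $s\in I$ there is a matrix $Y$ with
\begin{equation}\label{witness}
\|\A(Y)-r_s\|\le\tfrac12\|r_s\|,\qquad \|Y\|_*\le N .
\end{equation}
Put $q=1+\beta N/a$. Then for every $B\ge C_3\ell$,
\[
\int_I\|\dot\Theta\|_F\,dt\lesssim a\sqrt{|I|}\lesssim q\ell^2B\sqrt N+\frac{q^2\ell^3R}{B}.
\]
\end{lemma}

\begin{proof}
We may assume that $I$ is compact and has positive length. The first inequality is \eqref{cs}.

Put $\gamma^2=a^2/|I|$ and let $s$ minimize $\Lc_t+\gamma^2t$ over $I$. Since $0\le\Lc\le a^2/2$, the point $s$ lies in the first half of $I$. By minimality, $\Lc_s-\Lc_t\le\gamma^2(t-s)$ for all later $t\in I$.

The matrix $Y$ in \eqref{witness} has $\ip{S_s}{Y}=\ip{r_s}{\A(Y)}\ge a^2/8$. By \eqref{mix} it also has $\mix Y\le2qa$. So for $T\le|I|/2$, Lemma \ref{turn} gives
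\[
a^2\lesssim\ell\big(qa\,\varphi_s(T)+N/T\big).
\]
Take $T=C\ell N/a^2$ with $C$ large. If $T>|I|/2$, then $a\sqrt{|I|}\lesssim\sqrt{\ell N}$ and we are done. Otherwise $a\lesssim q\ell\,\varphi_s(T)$, and Lemma \ref{slow} yields
\[
a\lesssim q\ell\gamma\Big(\frac{B\ell\sqrt N}{a}+\frac{\ell^2\beta RN}{Ba^2}\Big).
\]
Multiply by $a/\gamma$, and use $a^2/\gamma=a\sqrt{|I|}$ and $\beta N/a\le q$.
\end{proof}

\subsubsection{The phase of large residuals}
For a numerical constant $K\ge2$, put
\[
R=K\ell^3,\qquad b=\beta R^2+\|\xi\|,\qquad a_1=K\ell^6b .
\]
We take $C_1>K$, so that $R<\bar R$. Let $t_1$ be the first time at which $\|r\|\le a_1$ or $\|\Theta\|_F\ge R$. By Lemma \ref{flow}(ii) it is finite, and $t_1<\bar t$.

\begin{lemma}\label{early}
If $K$ is large enough, then $\|r_{t_1}\|\le a_1$ and $\int_0^{t_1}\|\dot\Theta\|_F\,dt\lesssim K\ell^7$.
\end{lemma}

\begin{proof}
We may assume $t_1>0$. The hidden constants in this proof do not depend on $K$.

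\smallskip
\emph{Step I: decay of the residual.} On $[0,t_1]$ we have $\|r\|\ge a_1\ge2b$. The matrix $Y=W-W^*$ has $\A(Y)=r-\xi$, so it satisfies \eqref{witness} with $N=R^2$. We may therefore apply Lemma \ref{halve} with $q\le2$ and $B=C_3\ell$. Each subinterval on which $a/2\le\|r\|\le a$ has duration $\lesssim\ell^6R^2/a^2$ and path length $\lesssim\ell^3R$. Summing the durations over dyadic values of $a$ gives
\begin{equation}\label{decay}
t\|r_t\|^2\lesssim\ell^6R^2\qquad(0\le t\le t_1).
\end{equation}
By \eqref{normal}, $\|r_0\|/a_1\le1+1/\beta\le1+1/\sigma$. So only $O(\ell)$ dyadic values occur, and the total path length is $\lesssim\ell^4R=K\ell^7$. From \eqref{decay} and $\|r_{t_1}\|\ge a_1$ we also obtain
\begin{equation}\label{small}
t_1b^2\lesssim\frac{\ell^6R^2}{K^2\ell^{12}}=1,\qquad
\beta\int_0^{t_1}\|r\|\,dt\lesssim\frac{\beta\ell^6R^2}{a_1}\le1 .
\end{equation}

\emph{Step II: the norm is bounded on average.} Define
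\[
H=\log\det(I+t_1M),\qquad \Psi=t_1M(I+t_1M)^{-1},\qquad G=\tr(M\Psi).
\]
Comparing eigenvalues shows that $0\preceq\Psi\preceq I$, $\ \Psi\preceq t_1M$, and
\begin{equation}\label{spectral}
\tr\Psi\le H,\qquad \|\Psi\|_F^2\le t_1G,\qquad \|\Theta\|_F^2=G+\frac{\tr\Psi}{t_1}.
\end{equation}
With $X=\Psi_{12}$ we have
\[
\dot H=-2\ip{\wh S+E}{\Psi}\le-4\ip SX+2\|E\|H .
\]
Now $\ip SX=\ip{\A(Y)}{\A(X)}+\ip{\xi}{\A(X)}$. Here $\|Y\|_*\le R^2$, and $\mix Y\lesssim\|r\|$ by \eqref{mix}. Lemma \ref{algebra}(b), the bound $b\le\|r\|$ and \eqref{spectral} give
\[
|\ip SX-\ip YX|\lesssim b\|X\|_F+\beta\|r\|\,\|X\|_*\le b\sqrt{t_1G}+\beta\|r\|H .
\]
For the main term, $|\ip{W^*}{X}|\le\|W^*\|_*\le\frac12$ and
\[
4\ip WX=\ip{M-JMJ}{\Psi}\ge G-t_1\tr(JMJM)=G-t_1\|\Gamma\|_F^2\ge G-4t_1b^2 .
\]
Combining these bounds with $t_1b^2\lesssim1$, we arrive at
\[
\dot H\le-\tfrac12G+C+C\big(\beta\|r\|+\|E\|\big)H .
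\]
We have $H_0\le t_1\|\Theta_0\|_F^2\le t_1$. By \eqref{small} and Lemma \ref{flow}(iii), the coefficient of $H$ has a bounded integral. Gr\"onwall's inequality gives $H\lesssim t_1$ on $[0,t_1]$. Integrating once more gives $\int_0^{t_1}G\,dt\lesssim t_1$. By \eqref{spectral},
\begin{equation}\label{avg}
\frac1{t_1}\int_0^{t_1}\|\Theta_t\|_F^2\,dt\lesssim1 .
\end{equation}

\emph{Step III: the norm does not reach $R$.} Suppose $\|\Theta_{t_1}\|_F=R$. Let $c\le1/2$ be a small numerical constant and $(1-c\ell^{-6})t_1\le t\le t_1$. By \eqref{cs} and \eqref{decay},
\[
\|\Theta_{t_1}-\Theta_t\|_F^2\lesssim(t_1-t)\|r_t\|^2\lesssim cR^2 .
\]
So $\|\Theta_t\|_F\ge R/2$ for all such $t$. The left side of \eqref{avg} is then at least $c\ell^{-6}R^2/4=cK^2/4$. This is impossible for large $K$. Hence $\|r_{t_1}\|\le a_1$.
\end{proof}

\subsubsection{The phase of small residuals (completing the proofs)}
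Fix $K$ as in Lemma \ref{early}. Hidden constants may now depend on it.

Suppose first that $\|\xi\|>\beta R^2$. Then $a_1<2K\ell^6\|\xi\|$. Every time at which $\|r\|\ge2K\ell^6\|\xi\|$ therefore precedes $t_1$, and Lemma \ref{early} proves \eqref{length} for such times.

Suppose now that $\|\xi\|\le\beta R^2$, so that $a_1\lesssim\beta\ell^{12}$. For $j\ge0$, let $I_j$ be the part of $[t_1,\bar t)$ on which $2^{-j-1}a_1<\|r\|\le2^{-j}a_1$. The path does not move when $r=0$. By Lemma \ref{algebra}(a), condition \eqref{witness} holds on $I_j$ with
\[
N_j=2^{-j}a_1/\alpha\lesssim2^{-j}\kappa\ell^{12},\qquad q=1+\kappa .
\]
Apply Lemma \ref{halve} with radius $\bar R$ and
\[
B=C_3\ell+(\kappa\ell\bar R)^{1/2}N_j^{-1/4}.
\]
It gives
\[
\int_{I_j}\|\dot\Theta\|_F\,dt\lesssim\kappa\ell^3N_j^{1/2}+\kappa^{3/2}\ell^{5/2}\bar R^{1/2}N_j^{1/4}.
\]
Both terms decay geometrically in $j$. Sum over $j$, add the bound of Lemma \ref{early}, and recall that $\bar R=C_1\kappa^4\ell^{11}$. We obtain
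\[
\int_0^{\bar t}\|\dot\Theta\|_F\,dt\lesssim\kappa^{3/2}\ell^9+\kappa^{7/4}\ell^{11/2}\bar R^{1/2}\lesssim\frac{\bar R}{\sqrt{C_1}} .
\]
Fix $C_1$ so large that the left side is at most $\bar R/2$. Since $\|\Theta_0\|_F\le1<\bar R/2$, the norm never reaches $\bar R$. Hence $\bar t=\infty$, and \eqref{length} holds for all $\tau$.

In both cases the relevant times precede $\bar t$. So \eqref{rate} follows from Lemma \ref{flow}(ii), because $1/(p\alpha)$ is at most a fixed power of $P$. This proves Theorem \ref{general}, and with it Theorem \ref{main}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
We return to the original scale. Every global optimum has Frobenius norm at least $\sqrt{2\nu(y)}$, while $\|\Theta_0\|_F\le\sqrt{\nu(y)/2}$. Thus $\|\Theta^*-\Theta_0\|_F^2\ge\nu(y)/2\ge\omega^2/5$, and the first claim follows from \eqref{length}. The second follows from $\|W_\infty\|_*\le\|\Theta_\infty\|_F^2/2$ and $\omega^2\le5\nu(y)/2$.
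\end{proof}

\subsection{Lower bound proof (Theorem \ref{lower})}
Let $d_1=d_2=m$ and $k=2m$, and let $\A$ be the identity map. Both assumptions hold with $\alpha=\beta=m^{-1/2}$. Take
\[
y=\operatorname{diag}(s_1,\dots,s_m),\quad s_i=1+\frac im,\qquad \Theta_0=\varepsilon I,\quad \varepsilon=e^{-Km},
\]
where $K$ is a large constant. The hypothesis of Corollary \ref{cor} holds, $\lambda$ is of order $m$, and $\|\Theta^*-\Theta_0\|_F\lesssim\sqrt m$.

Under gradient flow, $\Theta$ has eigenvectors $e_i\pm e_{m+i}$ with eigenvalues $\varepsilon e^{\pm z_i/2}$. Here $\dot z_i=2(s_i-w_i)$, and $w_i=\varepsilon^2\sinh z_i$ is the $i$-th diagonal entry of $W$. This entry reaches a value $w\in[\frac14,\frac12]$ at time
\[
\int_0^w\frac{dx}{2(s_i-x)\sqrt{x^2+\varepsilon^4}}=\frac{\log(1/\varepsilon)}{s_i}+O(1).
\]
The numbers $\log(1/\varepsilon)/s_i$ are at least $K/4$ apart. So for large $K$, the $m$ entries cross $[\frac14,\frac12]$ during disjoint time intervals.

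During the $i$-th crossing, the eigenvalue $\varepsilon e^{z_i/2}=\big(w_i+\sqrt{w_i^2+\varepsilon^4}\big)^{1/2}$ grows by at least $1/4$. The path length is therefore at least $m/4\ge c\sqrt\lambda\,\|\Theta^*-\Theta_0\|_F$. This argument uses only finitely many points of the flow. It extends to small step sizes because Euler's method converges on bounded time intervals. \qed

\subsection{Proofs for Gaussian features (Theorems \ref{gauss} and \ref{gen})}
We use two standard facts about an $n\times D$ matrix $G$ with independent $\mathcal N(0,1)$ entries.
\begin{itemize}
\item If $n\le D$, then $\sigma_n(G)\ge\sqrt D-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}.
\item Let $\mathcal T\subset\R^D$ be bounded and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-u^2}$ \cite{LMPV},
\[
\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt n\|x\|\big|\lesssim\mathbb E\sup_{x\in\mathcal T}|\ip gx|+u\sup_{x\in\mathcal T}\|x\| .
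\]
\end{itemize}
Take $D=d_1d_2$ and $\A=G/\sqrt n$. The first fact with $u=\sqrt D/4$ gives
\[
\|\A^*(v)\|\ge\frac{\|\A^*(v)\|_F}{\sqrt{\min(d_1,d_2)}}\ge\frac14\sqrt{\frac{\max(d_1,d_2)}{n}}\,\|v\|\ge\frac16\sqrt{\frac dn}\,\|v\| .
\]
In the second fact let $\mathcal T$ be the nuclear norm unit ball and $u=\sqrt d$. The expectation is the mean operator norm of a $d_1\times d_2$ Gaussian matrix, which is at most $\sqrt{d_1}+\sqrt{d_2}$ \cite{DS}. Since $D\ge d/2$, both assumptions hold with probability at least $1-3e^{-d/64}$, with
\[
\alpha=\tfrac16\sqrt{d/n},\qquad \beta=C\sqrt{d/n}\ge d^{-1/2}.
\]
This event involves neither $y$ nor $\Theta_0$. On it, $\kappa\lesssim1$ and $\|\Theta_0\|_F^2+\|\Theta_0\|^2/\beta^2\le2d\|\Theta_0\|^2$.

In the setting of Theorem \ref{gauss}, Corollary \ref{cor} therefore applies. We have $\omega^2\lesssim\nu(y)$ and $\rho\ge4d$, so $\lambda\lesssim\log\rho$ and $P\lesssim\rho$. This proves Theorem \ref{gauss}.

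In the setting of Theorem \ref{gen}, Lemma \ref{algebra}(a) gives $\nu(y)\le\|W_\natural\|_*+\|\zeta\|/\alpha$. Hence $\omega^2\lesssim\|W_\natural\|_*+\|\zeta\|/\alpha$, and Theorem \ref{main} gives $\|W_\infty\|_*\lesssim\lambda^{22}\omega^2$. Since $\A(W_\infty-W_\natural)=\zeta$, Assumption \ref{A2} yields
\[
\|W_\infty-W_\natural\|_F\le\|\zeta\|+\beta\|W_\infty-W_\natural\|_*\lesssim\lambda^{22}\big(\beta\|W_\natural\|_*+\|\zeta\|\big).
\]
This proves Theorem \ref{gen}. \qed

\begin{thebibliography}{99}\small
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019. arXiv:1812.10004.
\bibitem{GWBNS} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem{WGL} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
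\bibitem{LLL} Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem{MTVM} H. Min, S. Tarmoun, R. Vidal and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. \emph{ICML}, 2021.
\bibitem{LZB} C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 2021.
\bibitem{ACHL} S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.
\bibitem{LWLA} Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}, 2022.
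\bibitem{WR} F. Wu and P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. \emph{NeurIPS}, 2021.
\bibitem{RC} N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. \emph{NeurIPS}, 2020.
\bibitem{LMZ} Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem{SS} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem{JLLDL} J. Jin, Z. Li, K. Lyu, S. S. Du and J. D. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
\bibitem{SSX} M. Soltanolkotabi, D. St\"oger and C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. \emph{COLT}, 2023.
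\bibitem{MBB} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
\bibitem{MZ} A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem{MS} A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 2010.
\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{DHL} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
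\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. \emph{ICML}, 2017.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem{Bha} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\end{thebibliography}
\end{document}
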